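# On the rate of the quantile-based estimator of the functional modal regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional mode estimate; Functional statistics; Quantile regression; Almost complete convergence.

**Abstract.** Azzi, Laksaci and Ould Saïd (2022) announced an almost complete rate of convergence for a conditional mode estimator built from kernel regression quantiles. We give a short proof, whose only probabilistic tools are Markov's inequality and a union bound. The statement needs one correction: under its hypotheses alone, the bias term $a_n^{\nu/2}$ has to be replaced by $(a_n^\nu/b_n)^{1/2}$. The same proof gives the announced rate unchanged, either under a relation between the two bandwidths, or for all admissible bandwidths when the conditional density is Hölder in the regressor. For a uniform design, a counterexample shows that this relation is necessary under the original hypotheses, and that without it even consistency can fail.

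## 1. Introduction

The mode of a distribution is located where its quantile function increases most slowly. It can therefore be estimated from the shortest interval that carries a prescribed fraction of the sample. This idea is due to Dalenius (1965) and Venter (1967); see Chacón (2020) for a survey. For linear quantile regression, it was developed by Ohta and Hara (2017) and Ota *et al.* (2019), and smoothed versions were studied by Zhang *et al.* (2023) and Finn and Horta (2024).

When the regressor is functional, the usual estimator maximizes a double kernel estimate of the conditional density (Ferraty and Vieu, 2006). Azzi *et al.* (2022) proposed instead to minimize a difference quotient, with step $b_n$, of kernel regression quantiles with bandwidth $a_n$. Their Theorem 1 announces the rate

$$
\hat\theta(x)-\theta(x)=O\big(a_n^{\nu/2}\big)+O\big(b_n^{1/2}\big)+O\left(\Big(\frac{\log n}{nb_n\phi_x(a_n)}\Big)^{1/4}\right)\quad a.co., \tag{1}
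$$

where $\phi_x$ is the small ball probability and $\nu$ is the Hölder exponent of the conditional distribution function in the regressor. (The first exponent is printed as $b/2$, with $b$ undefined. It is the exponent of the bias of the quantile estimator, so we read it as $\nu$.)

The only earlier argument for (1) that we know is their sketch. It rests on a uniform rate for the estimated quantiles, to be derived from a Bahadur representation whose proof is not included. That rate is then divided by $b_n$, which yields the first and third terms of (1), each multiplied by $b_n^{-1/2}$.

In this paper we work with the probability of the interval between two estimated quantiles. Its empirical mass is $2b_n$ by construction, apart from its endpoints. One elementary bound shows that its true mass is almost the same, and the mean value theorem converts mass into length. No Bahadur representation is needed, and no factor is lost in the third term.

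The extra factor in the first term cannot be removed: **as printed, the theorem is false**, whatever positive value is given to its undefined exponent. We therefore prove the corrected rate under the original hypotheses, and (1) itself under either of two additional conditions. One of them concerns only the bandwidths, and for a uniform design we show that it is also necessary.

The ingredients have known antecedents. Passing to the probability scale and applying the mean value theorem to a spacing follows Venter (1967). Lemma 1 is a weighted, one-dimensional relative deviation inequality of Vapnik–Chervonenkis type (see Haussler, 1992, and Portier, 2026, for general results), which we prove directly. Dasgupta and Kpotufe (2014) used such inequalities for nearest neighbour mode estimation. The final comparison of minimizers is standard and also appears in Azzi *et al.* (2022).

Section 2 defines the estimator and Section 3 states the results. Section 4 contains the whole proof of the rate, Section 5 the counterexample, and Section 6 some comments.

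## 2. The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a neighbourhood $\mathcal N_x$ of $x$. For $z\in\mathcal N_x$, let $P_z$ be a regular version of the law of $Y$ given $X=z$, with distribution function $F(\cdot|z)$.

We drop the fixed point from the notation and write $P=P_x$ and $F=F(\cdot|x)$. The function $F$ is assumed strictly increasing, with continuous density $f$, and $t=F^{-1}$ is the quantile function. Let $I=[\tau_x,\rho_x]\subset(0,1)$ and $S=t(I)$. Since $t'=1/(f\circ t)$, the conditional mode on $S$ is

$$
\theta=t(\alpha_\theta),\qquad \alpha_\theta=\arg\min_{\alpha\in I}t'(\alpha).
$$

Let $a_n,b_n$ be positive bandwidths tending to zero, let $K$ be a kernel, and put $K_i=K(d(x,X_i)/a_n)$. The estimator of Azzi *et al.* (2022) is defined by

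$$
\hat t(\alpha)\in\arg\min_{\zeta\in\mathbb R}\sum_{i=1}^nK_i\big\{(2\alpha-1)(Y_i-\zeta)+|Y_i-\zeta|\big\},
$$

$$
\hat t'(\alpha)=\frac{\hat t(\alpha+b_n)-\hat t(\alpha-b_n)}{2b_n},\qquad 
\hat\alpha_\theta\in\arg\min_{\alpha\in I}\hat t'(\alpha),\qquad \hat\theta=\hat t(\hat\alpha_\theta).
$$

Our results hold for every choice of the minimizers. If all the $K_i$ vanish, $\hat\theta$ is arbitrary.

We shall use two probability measures on $\mathbb R$:

$$
\hat P(J)=\frac{\sum_iK_i\mathbb 1_{\{Y_i\in J\}}}{\sum_iK_i},\qquad 
\mu(J)=\frac{\mathbb E[K_1\mathbb 1_{\{Y_1\in J\}}]}{\mathbb E[K_1]}.
$$

At $\hat t(\alpha)$, the criterion has a nonpositive left derivative and a nonnegative right derivative. This says that

$$
\hat P\big((-\infty,\hat t(\alpha))\big)\le\alpha\le\hat P\big((-\infty,\hat t(\alpha)]\big). \tag{2}
$$

In particular, $\hat t$ is nondecreasing.

## 3. Main results

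The letters $C,C'$ denote positive constants that may change from line to line. We write $z_n=O(u_n)$ a.co. (almost completely) if $\sum_n\mathbb P(|z_n|>Cu_n)<\infty$ for some $C$. The hypotheses of Azzi *et al.* (2022) are as follows.

**(H1)** $\phi_x(r)=\mathbb P(d(x,X)<r)$ is positive for $r>0$ and tends to $0$ as $r\to0$.

**(H2)** $t$ is of class $C^3$ on $I$, and for some $\nu>0$,
$$|F(y|x_1)-F(y|x_2)|\le C\,d^\nu(x_1,x_2)\qquad(y\in\mathbb R,\ x_1,x_2\in\mathcal N_x).$$

**(H3)** $K$ vanishes outside $(0,1)$, and $0<C'<K<C$ on $(0,1)$.

**(H4)** $\displaystyle \eta_n:=\Big(\frac{\log n}{nb_n\phi_x(a_n)}\Big)^{1/2}\longrightarrow0$.

To obtain (1) unchanged, we add one of the next two conditions.

**(B)** $a_n^\nu=O\big(b_n(b_n+\eta_n)\big)$.

**(D)** The laws $P_z$, $z\in\mathcal N_x$, have densities such that $|f(y|z)-f(y)|\le C\,d^\nu(x,z)$ for all $y$ in a fixed neighbourhood of $S$.

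Condition (B) adds nothing to the model, and it holds whenever $a_n^\nu=O(b_n^2)$. Condition (D) adds nothing on the bandwidths. It is the kind of regularity usually assumed for the double kernel estimator. For example, it holds if $Y=R(X)+\varepsilon$, where $R$ is $\nu$-Hölder and $\varepsilon$ is independent of $X$ with a Lipschitz density.

**Theorem 1.** *Assume (H1)–(H4) and $m:=\inf_{0<\alpha<1}t'''(\alpha)>0$.*

*(i) We have*
$$
\hat\theta-\theta=O\left(\Big(\frac{a_n^\nu}{b_n}\Big)^{1/2}\right)+O\big(b_n^{1/2}\big)+O\left(\Big(\frac{\log n}{nb_n\phi_x(a_n)}\Big)^{1/4}\right)\quad a.co.
$$

*(ii) If (B) or (D) also holds, then (1) holds.*

The next result shows that the first term in (i) cannot be improved in general.

**Theorem 2.** *Let $X$ be uniform on $\mathcal F=[0,1]$, with the usual distance, and take $x=0$, $K=\mathbb 1_{(0,1)}$, $I=[1/4,3/4]$ and $\nu=1$. Suppose that the bandwidths satisfy (H4) but not (B), and put $\delta_n=\min(1,a_n/b_n)$. Then there are conditional laws $P_z$, with smooth positive densities and satisfying the assumptions of Theorem 1(i), and a subsequence along which*
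$$
a_n+b_n+\eta_n=o(\delta_n)\qquad\text{and}\qquad \delta_n^{-1/2}(\hat\theta-\theta)\to\tfrac18\quad\text{almost surely}.
$$
*In particular, (1) fails.*

**Remark 1.** In the setting of Theorem 2, the rate (1) holds for all conditional laws allowed by the original hypotheses if and only if (B) holds. The choice $a_n=b_n=n^{-1/4}$ satisfies (H4), violates (B) and gives $\delta_n=1$. The estimator is then inconsistent, so no other positive exponent of $a_n$ would make the printed statement true.

## 4. Proof of Theorem 1

Write $a,b,\eta$ for $a_n,b_n,\eta_n$, and take $n$ large. All constants, including those in $O(\cdot)$, are deterministic and do not depend on $n$, on the level $\alpha$ or on the interval $J$. Put

$$
\beta=a^\nu\ \text{ if (D) is assumed},\qquad \beta=a^\nu/b\ \text{ otherwise}.
$$

The theorem reduces to the following proposition.

**Proposition 1.** *Under the assumptions of Theorem 1, with probability at least $1-4n^{-2}$,*
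$$
\sup_I|\hat t-t|\le C(a^\nu+\eta)\qquad\text{and}\qquad \sup_I|\hat t'-t'|\le C(\beta+b+\eta).
$$

Indeed, $\alpha_\theta$ minimizes $t'$ on $I$, so $t''(\alpha_\theta)(\hat\alpha_\theta-\alpha_\theta)\ge0$, even if $\alpha_\theta$ is an endpoint. Taylor's formula and the inequality $\hat t'(\hat\alpha_\theta)\le\hat t'(\alpha_\theta)$ give

$$
\frac m2(\hat\alpha_\theta-\alpha_\theta)^2\le t'(\hat\alpha_\theta)-t'(\alpha_\theta)\le2\sup_I|\hat t'-t'|.
$$

Hence, outside events whose probabilities are summable,

$$
|\hat\theta-\theta|\le\sup_I|\hat t-t|+C|\hat\alpha_\theta-\alpha_\theta|\le C(\beta+b+\eta)^{1/2}.
$$

This proves (i), and also (ii) under (D). Under (B) we have $a^\nu/b=O(b+\eta)$, so (ii) follows from (i).

The proposition is a deterministic consequence of one lemma.

**Lemma 1.** *Under (H1), (H3) and (H4), there is an event $\Omega_n$ of probability at least $1-4n^{-2}$ on which $\sum_iK_i>0$ and*
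$$
\hat P(J)+b=\big(\mu(J)+b\big)\big(1+O(\eta)\big)\quad\text{for all intervals }J\subset\mathbb R.
$$

*Proof.* Rescale $K$ so that $K\le1$. Put $Z(J)=\sum_iK_i\mathbb 1_{\{Y_i\in J\}}$ and $N=n\mathbb E[K_1]$. By (H1), $d(x,X)>0$ almost surely, so (H3) gives $N\ge C'n\phi_x(a)$.

For $w\in[0,1]$ and $|\lambda|\le1$ we have $e^{\lambda w}\le1+(\lambda+\lambda^2)w$. By independence, $\mathbb E e^{\lambda Z(J)}\le\exp\{(\lambda+\lambda^2)N\mu(J)\}$. Markov's inequality with $\lambda=\pm\eta$ yields

$$
\mathbb P\Big(|Z(J)-N\mu(J)|>\eta N\mu(J)+\frac{4\log n}{\eta}\Big)\le2n^{-4}.
$$

Since $(\log n)/\eta=\eta bn\phi_x(a)\le C\eta bN$, each fixed interval satisfies

$$
|Z(J)/N-\mu(J)|\le C\eta\big(\mu(J)+b\big) \tag{3}
$$

with probability at least $1-2n^{-4}$.

The quantiles of $\mu$ of orders $1/n,\dots,(n-1)/n$ cut $\mathbb R$ into at most $2n-1$ pieces: the quantiles themselves, and open intervals of $\mu$-mass at most $1/n$. At most $2n^2$ intervals are unions of pieces. Let $\Omega_n$ be the event that (3) holds for all of them, so that $\mathbb P(\Omega_n)\ge1-4n^{-2}$.

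Any interval $J$ lies between two such unions, $J^-\subset J\subset J^+$, where $J^-$ may be empty and $\mu(J^+\setminus J^-)\le2/n\le2\eta^2b$. By monotonicity of $Z$ and $\mu$, (3) holds on $\Omega_n$ for every $J$, with a larger $C$. In particular $Z(\mathbb R)/N=1+O(\eta)$, and the lemma follows from $\hat P(J)=Z(J)/Z(\mathbb R)$. ∎

*Proof of Proposition 1.* Fix a compact interval $I'\subset(0,1)$ whose interior contains $I$. If (D) is assumed, choose it so that (D) applies on $t(I')$. Since $t'''$ exists, $t'$ is bounded and Lipschitz on $I'$, and $f$ is bounded away from zero on $t(I')$.

The measure $\mu$ is a mixture of laws $P_z$ with $d(x,z)<a$. Hence, for intervals $J$,

$$
\mu(J)=P(J)+O(a^\nu),\qquad\text{and under (D),}\quad \mu(J)=P(J)\big(1+O(a^\nu)\big)\ \text{ if }J\subset t(I'). \tag{4}
$$

Work on $\Omega_n$, and put $u(\alpha)=F(\hat t(\alpha))$, so that $\hat t=t\circ u$. By Lemma 1 and (4), both outer terms of (2) equal $u(\alpha)+O(a^\nu+\eta)$. Thus

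$$
u(\alpha)=\alpha+O(a^\nu+\eta),\qquad 0<\alpha<1. \tag{5}
$$

For $\alpha\in I$, the points $u(\alpha)$ and $u(\alpha\pm b)$ therefore lie in $I'$, and the first bound of the proposition follows.

For the second bound, let $\alpha\in I$ and $J_\alpha=[\hat t(\alpha-b),\hat t(\alpha+b)]\subset t(I')$, with interior $J_\alpha^\circ$. By (2), $\hat P(J_\alpha^\circ)\le2b\le\hat P(J_\alpha)$. Lemma 1 turns this into

$$
\mu(J_\alpha^\circ)\le2b+Cb\eta,\qquad \mu(J_\alpha)\ge2b-Cb\eta. \tag{6}
$$

As $P(J_\alpha^\circ)=P(J_\alpha)$, (4) and (6) give $P(J_\alpha)/(2b)=1+O(\beta+\eta)$. But $P(J_\alpha)=u(\alpha+b)-u(\alpha-b)$. By the mean value theorem, there is $\xi_\alpha\in[u(\alpha-b),u(\alpha+b)]$ such that

$$
\hat t'(\alpha)=t'(\xi_\alpha)\,\frac{P(J_\alpha)}{2b}=t'(\xi_\alpha)+O(\beta+\eta). \tag{7}
$$

Finally, $\xi_\alpha=\alpha+O(b+a^\nu+\eta)$ by (5), $t'$ is Lipschitz on $I'$, and $a^\nu\le\beta$. This proves the proposition, and with it Theorem 1. ∎

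## 5. A counterexample

This section proves Theorem 2; it is not used in the proof of Theorem 1. The idea is that (H2) lets nearby conditional laws carry a bump of mass of order $a$. On an interval of mass $2b$, such a bump has a relative effect of order $a/b$.

**Construction.** Since (B) fails and $a_n/\delta_n=\max(a_n,b_n)\to0$, there is a subsequence $(n_k)$ along which $a_n+b_n+\eta_n=o(\delta_n)$. Thin it so that

$$
a_{n_1}\le1,\qquad a_{n_{k+1}}\le\min\big(a_{n_k}/2,\ b_{n_k}^2\big).
$$

With $a,b,\eta,\delta$ evaluated at $n_k$, define

$$
h_k(z)=\frac{\delta b}{a}\Big(\frac a4-\Big|z-\frac{3a}4\Big|\Big)_+,\qquad y_k=\frac{\sqrt\delta}{8}.
$$

The function $h_k$ is 1-Lipschitz, is at most $a/4$, vanishes outside $(a/2,a)$, and has mean $p=\delta b/16$ over $(0,a)$. The intervals $(a/2,a)$ are disjoint for different $k$.

Let $G_k$ be a law with a smooth density that is symmetric about $y_k$ and supported in $[y_k-b,y_k+b]$. Let $P$ be the standard normal law, and set

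$$
P_z=P+\sum_kh_k(z)(G_k-P).
$$

For each $z$, at most one term of the sum is nonzero, so $P_z$ is a probability law with a smooth positive density. Moreover $P_0=P$, and $z\mapsto F(y|z)$ is 1-Lipschitz. The normal quantile function satisfies

$$
t'=\sqrt{2\pi}\,e^{t^2/2},\qquad t'''=(1+2t^2)(t')^3\ge(2\pi)^{3/2}.
$$

Thus the assumptions of Theorem 1(i) hold, and $\theta=0$.

**Location of the estimator.** Take $n=n_k$ large and work on $\Omega_n$. On $(0,a)$, the functions $h_j$ with $j<k$ vanish, and those with $j>k$ sum to at most $b^2$. Therefore

$$
\mu(J)=(1-p)P(J)+pG_k(J)+O(b^2).
$$

Since $\mu$ has no atoms, (6) gives $\mu(J_\alpha)=2b+O(b\eta)$ for $\alpha\in I$. It follows that $P(J_\alpha)=2b-pG_k(J_\alpha)+O(b^2+b\eta)$. Put $v_\alpha=t(\xi_\alpha)\in J_\alpha$. The first equality in (7) becomes

$$
\frac{\hat t'(\alpha)}{\sqrt{2\pi}}=e^{v_\alpha^2/2}\Big(1-\frac{\delta}{32}G_k(J_\alpha)+o(\delta)\Big),\quad\text{uniformly in }\alpha\in I. \tag{8}
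$$

In particular, the length $2b\,\hat t'(\alpha)$ of $J_\alpha$ lies between $2b$ and $Cb$.

Consider $\alpha^*=\hat P((-\infty,y_k])=F(y_k)+o(1)$, which belongs to $I$ because $0<y_k\le1/8$. By (2), $J_{\alpha^*}$ contains $y_k$. Having length at least $2b$, it contains $[y_k-b,y_k]$ or $[y_k,y_k+b]$, so $G_k(J_{\alpha^*})\ge1/2$. Also $v_{\alpha^*}^2/2=\delta/128+O(b)$. At $\alpha^*$, the right side of (8) is thus at most

$$
\exp\Big(\frac\delta{128}-\frac\delta{64}+o(\delta)\Big)\le1-\frac{\delta}{256}.
$$

At any $\alpha$ with $G_k(J_\alpha)=0$, it is at least $1-o(\delta)$, so such an $\alpha$ is not a minimizer. Hence $J_{\hat\alpha_\theta}$ meets $[y_k-b,y_k+b]$. Since it contains $\hat\theta$ and has length at most $Cb$,

$$
\hat\theta=y_k+O(b)=\big(\tfrac18+o(1)\big)\sqrt\delta .
$$

By the Borel–Cantelli lemma, almost surely $\Omega_{n_k}$ occurs for all large $k$. This proves the stated limit. By the same lemma, (1) would imply $\hat\theta=o(\sqrt\delta)$ almost surely along $(n_k)$, so (1) fails. ∎

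## 6. Discussion and comments

### 6.1. On the features of the proof

*Feature 1: No linearization.* The only property of the regression quantiles that we use is (2). Bounding the errors of $\hat t(\alpha+b)$ and $\hat t(\alpha-b)$ separately, as in Ohta and Hara (2017) and Azzi *et al.* (2022), ignores that their random parts nearly cancel. In the present setting it leads to $nb_n^2\phi_x(a_n)$ in place of $nb_n\phi_x(a_n)$. The cancellation could be recovered from a uniform Bahadur expansion and a bound on the increments of its linear term. Identity (7) is exact, so there is no expansion to establish and no remainder to control.

*Feature 2: A smaller smoothing term for an interior mode.* If $\alpha_\theta$ is interior to $I$, then $b_n^{1/2}$ can be replaced by $b_n$ in Theorem 1(i), and in (1) under (D). Indeed, (7) gives $t'(\xi_{\hat\alpha_\theta})\le t'(\xi_{\alpha_\theta})+C(\beta+\eta)$. Since now $t''(\alpha_\theta)=0$, Taylor's formula on both sides yields

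$$
(\xi_{\hat\alpha_\theta}-\alpha_\theta)^2\le C(b+a^\nu+\eta)^2+C(\beta+\eta).
$$

Hence $|\hat\alpha_\theta-\alpha_\theta|\le C(b+\sqrt{\beta+\eta})$, and the same bound follows for $|\hat\theta-\theta|$.

### 6.2. Some future tracks

Independence enters the proof of Theorem 1 only through the exponential bound for a single interval that leads to (3). An extension to dependent observations would need a replacement for that bound, while the rest of the argument would be unchanged. Local linear quantiles need a further idea, since they do not in general satisfy (2).
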